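# On the number of convex programs needed to synthesize a robust quadratic safety certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of designing an origin-centred quadratic control barrier function and a state feedback for a discrete-time linear system with a norm-bounded disturbance, unconstrained inputs and a polytopic safe set. The known design is convex once a scalar multiplier is fixed, and bisection on this multiplier has been proposed. We show that bisection can fail. Suppose the safe set may be dilated by a factor $1+\varepsilon$. For one fixed single-input plant, every deterministic method that accesses the safe set only through convex programs with boundedly many variables must solve at least order $\varepsilon^{-1/2}$ of them. Conversely, we give an algorithm for plants of order $n$ that uses $O(n^{3/2}\varepsilon^{-1/2})$ exactly solved convex programs, up to logarithmic factors in accuracy and conditioning. Gridding the multiplier uses order $\varepsilon^{-1}$. When the dimensions are part of the input, deciding whether a certificate exists is NP-hard. Under the Strong Exponential Time Hypothesis, no algorithm polynomial in the input size has an accuracy exponent below $1/2$.

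*Key words:* control barrier functions; invariant ellipsoids; computational complexity.

## 1 Introduction

A safety certificate proves that a controlled system stays in a prescribed region whatever the disturbance does. The procedure that searches for one should also be reliable when it fails: a negative answer should mean that no certificate of the chosen form exists.

Consider a linear system with a bounded additive disturbance, an ellipsoidal initial set $\mathcal I$ and a polytopic safe set $\mathcal S$. A quadratic control barrier function (CBF) describes an ellipsoid between $\mathcal I$ and $\mathcal S$ that some feedback makes robustly invariant. Fochesato, Wang, Papachristodoulou and Goulart [6, Theorem 3.3] compute such an ellipsoid and a linear feedback by one convex program, in which a scalar multiplier $\lambda$ is fixed beforehand. They state that the optimal value is quasi-convex in $\lambda$, so that bisection finds the best multiplier [6, Remark 3.4].

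Two questions follow: (i) can the whole design, including the choice of $\lambda$, be done with a few convex programs, and (ii) if not, how many are needed? The answer to the first is negative. We answer the second up to logarithmic factors in fixed dimension.

### 1.1 Related works

Invariant ellipsoids for bounded disturbances are classical [3]. Abedor, Nagpal and Poolla [1] and Nazin, Polyak and Topunov [9] reduce their synthesis to convex programs and a scalar search. The design in [6] has the same structure, and extends the CBF co-design of [15] to uncertain discrete-time systems.

The closest results on the scalar search concern a trace criterion. Peregudin and Furtat [11, Remark 3] refute a convexity conjecture in continuous time by a numerical example with two local minima. Dinh, Dogadin and Peregudin [4] compute discrete-time designs with certified global optimality gaps. Thus nonconvexity of the search is known. We are not aware of an earlier lower bound on its cost, or of a guarantee for polytopic safe sets that improves on the $\varepsilon^{-1}$ rate of a grid.

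General bilinear matrix inequalities are NP-hard [13], as is static output feedback stabilization [2,8]. Here the whole state is measured and one scalar causes all the nonconvexity. This resembles quadratic programming with one negative eigenvalue, which is NP-hard [10] and can be approximated with $O(\varepsilon^{-1/2})$ convex programs [14]. We borrow from [10] the idea of testing a polytope against a curved boundary, and combine it with Sherali–Adams functionals [16]. The approximation in [14] interpolates a concave function of one variable. It does not apply here, because $\lambda$ multiplies a whole unknown matrix and freezing $\lambda$ causes a first-order error.

### 1.2 Contributions and Outline

Section 2 formulates the problem for origin-centred ellipsoids and unconstrained inputs. Section 3 contains the two main results. The first is a fixed plant with $M$ safety constraints that cannot be met together, even after a dilation by $1+c/M^2$, but can be met once any one of them is removed. This forces order $\varepsilon^{-1/2}$ convex queries of bounded dimension. The second is an algorithm that attains this exponent, counting exact solves. It rests on a second-order inequality for the optimal value, which is our main technical contribution. Section 4 shows that the construction is nearly extremal, and extends the lower bound to arbitrary algorithms under the Strong Exponential Time Hypothesis (SETH). Section 5 concludes. Proofs are in the Appendix.

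### 1.3 Notation and Basic Preliminaries

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Helly's theorem states that if finitely many convex sets in $\mathbb R^\nu$ have no common point, then at most $\nu+1$ of them already have none. We use two further known facts.

**Lemma 1.1 (Douglas [5]).** *If $M^\top M\preceq N^\top N$, then $M=CN$ for some $C$ with $\|C\|\le1$.*

**Lemma 1.2 (non-strict form of Petersen's lemma [12]).** *Suppose $|M^\top\xi|+|N^\top\xi|\le|\xi|$ for all $\xi$ in a subspace. Then some $\lambda\in[0,1]$ satisfies*
$$\frac{|M^\top\xi|^2}{1-\lambda}+\frac{|N^\top\xi|^2}{\lambda}\le|\xi|^2$$
*on that subspace, where $0/0=0$ and $r/0=\infty$ for $r>0$.*

## 2 Problem setup

The plant is
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad w_t\in\mathcal W=\{w:|w|\le1\}.\tag{1}$$

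### 2.1 Safety description

**Assumption 2.1.** *The initial and safe sets are*
$$\mathcal I=\{x:x^\top Rx\le1\},\qquad \mathcal S=\{x:|a_j^\top x|\le1,\ j=1,\dots,q\},\tag{2}$$
*where $R\succ0$ and the $a_j$ span $\mathbb R^n$. Moreover, $D\ne0$, $\mathcal I\subseteq\mathcal S$ and $D\mathcal W\subseteq\mathcal S$.*

We call each constraint defining $\mathcal S$ a *slab*. As in [6], the barrier is $1-x^\top\Omega^{-1}x$ with $\Omega\succ0$, and $\mathcal B$ is the ellipsoid on which it is nonnegative. Since $\mathcal B$ is symmetric, using slabs in place of half-spaces loses nothing.

Put $|\Omega|_{\mathcal S}=\max_j a_j^\top\Omega a_j$. Then $\mathcal B\subseteq r\mathcal S$ exactly when $|\Omega|_{\mathcal S}\le r^2$, and $\mathcal I\subseteq\mathcal B$ exactly when $\Omega\succeq R^{-1}$. Robust controlled invariance means
$$\forall x\in\mathcal B\ \ \exists u\in\mathbb R^m:\qquad Ax+Bu+D\mathcal W\subseteq\mathcal B.\tag{3}$$
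To include the volume objective of [6], fix a target $\ell_0\ge\log\det R^{-1}$. All our lower bounds use the vacuous target $\ell_0=\log\det R^{-1}$.

**Definition 2.2.** *An $\varepsilon$-certificate is a matrix $\Omega\succeq R^{-1}$ that satisfies (3), $\log\det\Omega\ge\ell_0$ and $\mathcal B\subseteq(1+\varepsilon)\mathcal S$. A certificate is a $0$-certificate.*

### 2.2 Problem formulation

**Problem.** Given the data above and $\varepsilon\in(0,1]$, either return an $\varepsilon$-certificate with a feedback, or correctly report that no certificate exists.

Let the rows of $E$ form a basis of $\ker B^\top$, and put $F=EA$, $G=DD^\top$ and $A_K=A+BK$. If $B$ has rank $n$, all terms containing $E$ or $F$ are absent. The next lemma is classical for linear feedback [3]. We prove it for arbitrary feedback, so that our results also cover safety filters.

**Lemma 2.3.** *For $\Omega\succ0$, condition (3) holds if and only if there are $\lambda\in(0,1]$ and $K$ with*
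$$\lambda\Omega\succeq G,\qquad(1-\lambda)(\Omega-G/\lambda)\succeq A_K\Omega A_K^\top.\tag{4}$$
*In that case $u=Kx$ satisfies (3). For given $\lambda$, such a $K$ exists if and only if*
$$\lambda\Omega\succeq G,\qquad(1-\lambda)E(\Omega-G/\lambda)E^\top\succeq F\Omega F^\top.\tag{5}$$

Inequality (8c) of [6] contains a further parameter $\beta\in(0,1)$. By a Schur complement, it is (4) for the plant $(A,B,D)/\sqrt{1-\beta}$ and the multiplier $\lambda/(1-\beta)$. After this rescaling, Section 3 applies to that program for every fixed $\beta$.

With $X=\lambda\Omega$, each $\lambda\in(0,1]$ gives the convex program
$$\begin{aligned}V(\lambda)=\min_X\ &|X|_{\mathcal S}\\ \text{s.t. }&X\succeq G,\quad X\succeq\lambda R^{-1},\quad\log\det(X/\lambda)\ge\ell_0,\\&(1-\lambda)E(X-G)E^\top-FXF^\top\succeq0.\end{aligned}\tag{6}$$
If it is feasible, the minimum is attained because the $a_j$ span $\mathbb R^n$. Call $\lambda$ *admissible* if $V(\lambda)\le\lambda$. By Lemma 2.3, a certificate exists exactly when some multiplier is admissible.

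The feasible set of (6) shrinks as $\lambda$ grows, so $V$ is nondecreasing. Also $V\ge\underline\lambda:=|G|_{\mathcal S}\in(0,1]$. Testing $V(\lambda)\le(1+\varepsilon)\lambda$ on the grid $\underline\lambda(1+\varepsilon)^i$ therefore solves the Problem with $O(1+\varepsilon^{-1}\log(1/\underline\lambda))$ programs.

## 3 The cost of co-designing CBFs and state feedback controllers

### 3.1 Lower bound for a fixed plant

All our examples are delay lines with a scalar disturbance. The state is $x=(z_0,\dots,z_T)$, with $z_0\in\mathbb R$ and $z_t\in\mathbb R^{1+m}$ for $t\ge1$, and
$$z_0^+=w,\qquad z_1^+=(z_0,u),\qquad z_{t+1}^+=z_t\quad(1\le t<T).\tag{7}$$
Let $\Omega_t$ be the diagonal block of $\Omega$ belonging to $z_t$.

**Lemma 3.1.** *Consider the plant (7).*

1. *If $\Omega\succ0$ satisfies (4), then $\lambda<1$ and $\Omega_t\succeq vv^\top/(\lambda(1-\lambda)^t)$ for $t\ge1$, where $v=(1,KD)$.*
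2. *Let $\lambda\in(0,1)$, $\rho\in(0,1]$ and $v=(1,u)$. The block diagonal matrix with $\Omega_0=1/\lambda$ and $\Omega_t=(vv^\top+\rho^2I)/(\lambda(1-\lambda)^t)$ satisfies $\Omega\succeq\rho^2I$, and satisfies (4) with $Kx=uz_0$.*

Different delays favour different multipliers, and the controller chooses which delay carries the disturbance. This can defeat bisection by a large margin.

**Example 1.** Take $m=1$ and $T=k^2-1$ with $k\ge2$. Let $\mathcal S$ be given by $|(1,-1)z_1|\le3$, $|(0,1)z_T|\le2k$ and a large box, and let $\mathcal I$ be a small ball. By Lemma 3.1(2), $\lambda=1/2$ is admissible with $u=0$. So is $\lambda=k^{-2}$ with $u=1$, because then $1/(\lambda(1-\lambda)^T)\le ek^2<4k^2$.

At $\lambda=1/k$, Lemma 3.1(1) shows that an ellipsoid inside $r\mathcal S$ requires
$$1\le|1-u|+|u|\le r\big(3k^{-1/2}+2k^{1/2}e^{-(k-1)/2}\big).$$
Hence a multiplier between two admissible ones can need an arbitrarily large dilation. $\square$

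The effect can be repeated any number of times without changing the plant.

**Theorem 3.2.** *Consider (7) with $m=1$ and $T=28$, so that $n=57$. There is $c\in(0,1]$ with the following property. For every $M\ge1$ there are an initial ball, a safe set with $M$ distinguished slabs, and multipliers $\lambda_1<\dots<\lambda_M$ such that:*

1. *no $(c/M^2)$-certificate exists;*
2. *after deleting the distinguished slabs indexed by any $J\subseteq\{1,\dots,M\}$, the multiplier $\lambda_i$ is admissible if and only if $i\in J$.*

*All these instances satisfy Assumption 2.1, have the same $\underline\lambda$, and have $\log(\operatorname{vol}\mathcal S/\operatorname{vol}\mathcal I)=O(\log 2M)$.*

Taking $J$ to be the odd indices gives at least $M/2$ components of admissible multipliers. The optimal log-determinant, read as $-\infty$ where the program is infeasible, is thus neither quasi-convex nor quasi-concave in $\lambda$. Remark 3.4 of [6] therefore does not hold in general. The validity of certificates returned by the program of [6] is unaffected.

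Theorem 3.2 also limits every other convexification in which each slab contributes its own convex constraint.

**Definition 3.3.** *A convex query with $\nu$ variables consists of a convex set $\mathcal Z\subseteq\mathbb R^\nu$, a convex function $\phi$ on $\mathcal Z$, and a convex set $\mathcal Z(a)\subseteq\mathbb R^\nu$ for each $a\in\mathbb R^n$. An answer gives the infimum of $\phi$ over $\mathcal Z\cap\bigcap_j\mathcal Z(a_j)$, a minimizer if one exists, and a basis. A basis is a set of at most $\nu+1$ of the $a_j$ that alone gives the same infimum.*

A basis always exists, by Helly's theorem. Program (6), in epigraph form, is a query with $n(n+1)/2+1$ variables. When it is strictly feasible, its Lagrange multipliers can be computed from a basis.

**Corollary 3.4.** *Suppose a deterministic method learns about $\mathcal S$ only through convex queries with at most $\nu$ variables, and solves the Problem whichever valid answers it receives. For every $\varepsilon\le c$, it makes at least $\lfloor\sqrt{c/\varepsilon}\rfloor/(\nu+1)$ queries on some instance of Theorem 3.2.*

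### 3.2 A matching algorithm

We show that bisection is valid on most intervals of length about $\sqrt\varepsilon$, and that a second convex program detects the exceptions.

Suppose (6) is strictly feasible at $\lambda_0$, with minimizer $X_0$. The optimality conditions provide a convex combination $Q$ of the $a_ja_j^\top$, matrices $W_1,W_2,Z\succeq0$ and a scalar $\tau\ge0$ such that
$$Q=W_1+W_2+W_3+(1-\lambda_0)E^\top ZE-F^\top ZF,\qquad W_3=\tau X_0^{-1}.\tag{8}$$
Here $\langle Q,X_0\rangle=V(\lambda_0)$, and $W_1,W_2,\tau,Z$ are complementary to the four constraints of (6), in that order. Define the slope
$$g=\langle Z,E(X_0-G)E^\top\rangle+\langle W_2+W_3,X_0\rangle/\lambda_0.\tag{9}$$

**Lemma 3.5 (second-order inequality).** *In this setting, let $|\theta|<\Delta\le\lambda_0$ and $\lambda_0+\Delta<1$. Let $X$ be feasible in (6) at $\lambda_0+\theta$. Suppose*
$$X_*\succeq X,\qquad X_*\succeq2X_0,\qquad(1-\lambda_0-\Delta)EX_*E^\top\succeq FX_*F^\top.$$
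*Then*
$$|X|_{\mathcal S}\ge V(\lambda_0)+g\theta-61n^2|X_*|_{\mathcal S}(\theta/\Delta)^2.$$

The lemma does not assume that $X$ is close to $X_0$. Its proof shows that the first-order term involving $\theta(X-X_0)$ is absorbed by the complementarity gaps of $X$.

To obtain $X_*$, we use the largest contractive ellipsoid of the undisturbed plant. For $0\le\lambda<1$ let
$$\ell(\lambda)=\max\{\log\det\Omega:\ \Omega\succ0,\ |\Omega|_{\mathcal S}\le1,\ (1-\lambda)E\Omega E^\top\succeq F\Omega F^\top\}.\tag{10}$$
Set $\ell(\lambda)=-\infty$ if this is infeasible or $\lambda\ge1$. The function $\ell$ is nonincreasing. Where it decreases slowly, a multiple of its maximizer serves as $X_*$. Its total decrease above the target is
$$\Gamma:=\max\{0,\ell(0)-\ell_0\}\le2\log(\operatorname{vol}\mathcal S/\operatorname{vol}\mathcal I).$$

**Algorithm 1.** Set $\Lambda=\lceil21n^{3/2}\varepsilon^{-1/2}\rceil$ and $h=1$, and start with the list $\{[0,1]\}$.

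While $h>\varepsilon\underline\lambda/2$, apply the first applicable rule to each listed interval $[a,a+h]$, and then halve $h$.

1. If $\ell(a)<\ell_0$, discard the interval.
2. If $a<\Lambda h$ or $\ell(a)>\ell(a+(\Lambda+1)h)+1$, replace it by its two halves.
3. Otherwise solve (6) at $\lambda_0=a+h/2$. If $V(\lambda_0)\le(1+\varepsilon)\lambda_0$, return $X_0/\lambda_0$. If not, keep only the left half when $g\ge1$, and only the right half when $g<1$.

Finally, solve (6) at each remaining left endpoint $a>0$. If $V(a)\le(1+\varepsilon)a$, return the minimizer divided by $a$. If no test succeeds, report that no certificate exists. For a returned matrix, Lemma 2.3 supplies the feedback.

**Theorem 3.6.** *Under Assumption 2.1, and with the convex programs solved exactly, Algorithm 1 solves the Problem using*
$$N_\varepsilon=O\!\left(\frac{n^{3/2}(1+\Gamma)}{\sqrt\varepsilon}\,\log^2\frac{2}{\varepsilon\underline\lambda}\right)$$
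*programs of the forms (6) and (10). The implied constant is absolute.*

On the instances used in Corollary 3.4, this is $O(\varepsilon^{-1/2}\log^3(2/\varepsilon))$. The optimal exponent for convex queries is therefore $1/2$.

## 4 Extensions

### 4.1 Small witnesses of infeasibility

In Theorem 3.2, order $\varepsilon^{-1/2}$ slabs are needed to rule out a certificate. In fixed dimension, this is the largest possible number up to logarithmic factors in accuracy and conditioning.

**Corollary 4.1.** *Under Assumption 2.1, if no $\varepsilon$-certificate exists, then some $O(n^2N_\varepsilon)$ of the slabs define a safe set that admits no certificate.*

### 4.2 Dealing with arbitrary algorithms

Corollary 3.4 does not cover methods that read all the slabs. For these, we let the dimension grow and hide exponentially many candidate multipliers in a polytope of polynomial size. Recall that SETH [7] asserts that there is no $\gamma>0$ such that, for every $k$, $k$-SAT on $N$ variables can be solved in time $2^{(1-\gamma)N}\operatorname{poly}(N)$.

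**Theorem 4.2.** *Consider rational instances with the plant (7), $T=28$, $m$ part of the input, and $\mathcal I$ a ball.*

1. *Deciding whether a certificate exists is NP-hard.*
2. *Under SETH, for no $\gamma\in(0,1/2)$ can the Problem be solved in time $\varepsilon^{-1/2+\gamma}$ times a polynomial in the input size.*

In the instances constructed, the zero input already keeps the state safe. The difficulty lies entirely in certifying safety with an ellipsoid.

## 5 Conclusions

For bounded disturbances, choosing the multiplier in the quadratic CBF co-design has accuracy exponent $1/2$. The lower bound is unconditional for deterministic methods using convex queries of bounded dimension, and it holds for general algorithms under SETH. The upper bound counts exact solves, and we have not analysed rounding errors. It improves on a grid only when $\varepsilon$ is small relative to the dimension and conditioning factors. Whether the factor $n^{3/2}$ can be removed, and whether NP-hardness persists with one input, remain open.

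## Appendix A: Proofs of Sections 1 and 2

### A.1 Proof of Lemma 1.2

If $M^\top$ or $N^\top$ vanishes on the subspace, take $\lambda=1$ or $\lambda=0$, respectively. Otherwise the largest eigenvalue of the displayed quadratic form, restricted to the subspace, has a minimizer $\lambda\in(0,1)$.

The derivative of the form in $\lambda$ cannot be definite on the top eigenspace, since a small change of $\lambda$ would then lower that eigenvalue. So it vanishes at a unit top eigenvector $\xi$, which gives $|M^\top\xi|/(1-\lambda)=|N^\top\xi|/\lambda$. The eigenvalue then equals $(|M^\top\xi|+|N^\top\xi|)^2\le1$. ∎

### A.2 Proof of Lemma 2.3

Change coordinates so that $\Omega=I$. Since $EB=0$, (4) implies (5). Conversely, assume (5) and put $N=((1-\lambda)(I-G/\lambda))^{1/2}$. The transpose of Lemma 1.1 gives $EA=ENC$ with $\|C\|\le1$. As $\ker E=\operatorname{im}B$, we have $NC=A+BK$ for some $K$. This $K$ satisfies (4).

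Assume (4). If $\lambda<1$, the Cauchy–Schwarz inequality gives
$$(|A_K^\top\xi|+|D^\top\xi|)^2\le\frac{|A_K^\top\xi|^2}{1-\lambda}+\frac{|D^\top\xi|^2}{\lambda}\le|\xi|^2,$$
so $A_K\mathcal B+D\mathcal W\subseteq\mathcal B$. If $\lambda=1$, then $A_K=0$ and $\|D\|\le1$, with the same conclusion.

Assume (3). For $\xi\in\ker B^\top$, let $J_\xi$ be the interval of $\lambda\in[0,1]$ with $|A^\top\xi|^2/(1-\lambda)+|D^\top\xi|^2/\lambda\le|\xi|^2$. Choose $x\in\mathcal B$ with $\xi^\top Ax=|A^\top\xi|$, and let $y=Ax+Bu$ be given by (3). Then $\xi^\top y=|A^\top\xi|$, and
$$|y^\top\zeta|+|D^\top\zeta|\le|\zeta|\qquad\text{for all }\zeta\in\mathbb R^n.$$
Lemma 1.2 on $\mathbb R^n$ yields a point $\lambda_\xi\in J_\xi$ with $\lambda_\xi\ge\|D\|^2$.

Taking $\zeta=\xi$ also shows that $|A^\top\xi|+|D^\top\xi|\le|\xi|$ on $\ker B^\top$. Lemma 1.2 on this subspace yields a point $\lambda'$ common to all $J_\xi$. The number $\lambda=\max\{\lambda',\|D\|^2\}$ either equals $\lambda'$ or lies between $\lambda'$ and $\lambda_\xi$. So it belongs to every $J_\xi$, and (5) holds. ∎

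## Appendix B: Proofs of Section 3

### B.1 Proof of Lemma 3.1

(1) Block $t$ of $A_K^tD$ equals $v$. In particular $A_K\ne0$, so (4) forces $\lambda<1$. Iterating $\Omega\succeq A_K\Omega A_K^\top/(1-\lambda)$ and using $\Omega\succeq G/\lambda$ gives
$$\Omega\succeq\frac{(A_K^tD)(A_K^tD)^\top}{\lambda(1-\lambda)^t}.$$
Now take block $t$.

(2) The bounds $\Omega\succeq\rho^2I$ and $\lambda\Omega\succeq G$ are immediate. Moreover,
$$A_K\Omega A_K^\top=\operatorname{diag}(0,vv^\top/\lambda,\Omega_1,\dots,\Omega_{T-1})\preceq(1-\lambda)\operatorname{diag}(0,\Omega_1,\dots,\Omega_T).\qquad∎$$

### B.2 A construction used in both lower bounds

Take $T=28$ and write $\lambda=\sigma^2$. For $t=2$ and $t=28$, the quantity $\sqrt{\lambda(1-\lambda)^t}$ equals, respectively,
$$p_1(\sigma)=\sigma(1-\sigma^2),\qquad p_2(\sigma)=\sigma(1-\sigma^2)^{14}.$$
The function $p_1$ is strictly increasing on $[0,1/\sqrt3]$, and $p_2$ is strictly decreasing on $[1/\sqrt{29},1]$. For $\sigma$ near $1/2$, put $c_\sigma=-p_1'(\sigma)/p_2'(\sigma)>0$. Then
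$$p_1(s)-p_1(\sigma)+c_\sigma\big(p_2(s)-p_2(\sigma)\big)=(s-\sigma)^2r_\sigma(s),\tag{11}$$
where $r_\sigma(s)=\sum_{j=0}^{27}r_{\sigma,j}(s-\frac12)^j$ has coefficients continuous in $\sigma$. At $\sigma=1/2$,
$$p_1=\tfrac38,\quad p_1'=\tfrac14,\quad p_1''=-3,\quad p_2''/p_2'=-\tfrac{952}{75},\quad c_\sigma p_2=\tfrac3{200}.$$
Hence $r_{1/2,0}=\frac12(-3+\frac{238}{75})=\frac{13}{150}$.

Put $\mathcal N=[\frac12-\delta,\frac12+\delta]$ and $\mathcal N_0=[\frac12,\frac12+\frac\delta2]$. By continuity, every sufficiently small rational $\delta\in(0,1/20]$ satisfies, for all $s,\sigma\in\mathcal N$,
$$\Big|r_{\sigma,0}-\tfrac{13}{150}\Big|+\sum_{j\ge1}|r_{\sigma,j}|\delta^j\le\tfrac1{300},\qquad p_1(s)\ge\tfrac14,\qquad p_1(s)+c_\sigma p_2(s)<1.\tag{12}$$
In particular, $1/12\le r_\sigma(s)\le1/10$. Given such a $\delta$, choose a rational $\varepsilon_0\in(0,1]$ with
$$(1+3\varepsilon_0)\,p_1(\tfrac12-\delta)<p_1(\tfrac12),\qquad(1+3\varepsilon_0)\,p_2(\tfrac12+\delta)<p_2(\tfrac12+\tfrac\delta2).$$

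Let $0<\varepsilon\le\varepsilon_0$, and let $\mathcal F_1,\mathcal F_2$ be finite families of affine functions $f(u)=\hat f^\top(1,u)$ on $\mathbb R^m$. We always include the constant $p_1(\frac12)$ in $\mathcal F_1$ and the constant $p_2(\frac12+\frac\delta2)$ in $\mathcal F_2$. Both constants satisfy $|f|\le p_i(\sigma)$ for $\sigma\in\mathcal N_0$.

With $p_*=p_2(\frac12+\delta)$, define $\mathcal S$ by
$$|\hat f^\top z_2|\le1+\varepsilon\ \ (f\in\mathcal F_1),\qquad|\hat f^\top z_{28}|\le1+\varepsilon\ \ (f\in\mathcal F_2),\qquad\|x\|_\infty\le2/p_*.$$
Let $\mathcal I$ be a ball of any radius $0<\rho\le\varepsilon p_*/(1+\max_f\|\hat f\|_1)$. Assumption 2.1 holds, with $\underline\lambda=p_*^2/4$.

**Lemma B.1.**

1. *If an $\varepsilon$-certificate satisfies (4) with $\lambda=\sigma^2$, $\sigma>0$, then $\sigma\in\mathcal N$ and some $u$ satisfies $|f(u)|\le(1+3\varepsilon)p_i(\sigma)$ for all $f\in\mathcal F_i$, $i=1,2$.*
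2. *If $\sigma\in\mathcal N_0$ and $u\in[-1,1]^m$ satisfy $|f(u)|\le p_i(\sigma)$ for all $f\in\mathcal F_i$, $i=1,2$, then $\sigma^2$ is admissible.*

*Proof.* (1) With $u=KD$, Lemma 3.1(1) gives $|f(u)|\le(1+\varepsilon)^2p_i(\sigma)\le(1+3\varepsilon)p_i(\sigma)$. For the two constant functions, this and the choice of $\varepsilon_0$ exclude $\sigma\notin\mathcal N$.

(2) Take $\Omega$ from Lemma 3.1(2). For $f\in\mathcal F_i$ and the corresponding block $t$,
$$\hat f^\top\Omega_t\hat f=\frac{f(u)^2+\rho^2|\hat f|^2}{p_i(\sigma)^2}\le1+\varepsilon^2\le(1+\varepsilon)^2.$$
All diagonal entries of $\Omega$ are at most $2/p_*^2$, so the box constraint also holds. ∎

### B.3 Proof of Theorem 3.2

Fix $\delta$ as in B.2, and put
$$c=\min\{\varepsilon_0,\delta^2/480\},\qquad\varepsilon=c/M^2,\qquad h=\delta/(2M).$$
Then $3\varepsilon\le h^2/40$. For integers $|i|\le2M$, let $s_i=\frac12+ih$ and
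$$f_i(u)=p_1(s_i)+c_{s_i}\big(p_2(s_i)-u\big)+h^2/20.$$
Put these functions in $\mathcal F_1$ and the function $u\mapsto u$ in $\mathcal F_2$. Take the largest permitted $\rho$. Distinguish the slabs of $f_1,\dots,f_M$, and set $\lambda_i=s_i^2$. The coefficients are bounded independently of $M$, so $\rho$ is of order $M^{-2}$. This gives the volume estimate.

By (11), for $\sigma\in\mathcal N$,
$$f_i(p_2(\sigma))=p_1(\sigma)-(\sigma-s_i)^2r_{s_i}(\sigma)+h^2/20.\tag{13}$$

Suppose an $\varepsilon$-certificate has multiplier $\sigma^2$, and take $u$ from Lemma B.1(1). For each $f_i$ that is present, (12) gives
$$f_i(p_2(\sigma))=f_i(u)+c_{s_i}(u-p_2(\sigma))<p_1(\sigma)+3\varepsilon\le p_1(\sigma)+h^2/40.$$
By (13) and $r_{s_i}(\sigma)\le1/10$, this forces $|\sigma-s_i|>h/2$. If all slabs are present, no $\sigma\in\mathcal N$ qualifies, which proves (1). The same argument shows that $\lambda_i$ is inadmissible whenever $f_i$ is present.

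If $f_i$ is deleted, take $\sigma=s_i\in\mathcal N_0$ and $u=p_2(s_i)$. Every remaining $f_j$ has $h\le|\sigma-s_j|\le2\delta$. Hence (13) gives
$$0\le p_1(\sigma)-\tfrac25\delta^2\le f_j(u)\le p_1(\sigma)-h^2/12+h^2/20\le p_1(\sigma).$$
By Lemma B.1(2), $\lambda_i$ is admissible. ∎

### B.4 Proof of Corollary 3.4

We first check that bases exist. If the infimum is $-\infty$, any subfamily gives it. Otherwise, for each $t$ below the infimum, the convex sets $\{z\in\mathcal Z\cap\mathcal Z(a_j):\phi(z)\le t\}$ have no common point. By Helly's theorem, at most $\nu+1$ of them have none. There are finitely many subfamilies, so one of them works for all such $t$.

Let $M=\lfloor\sqrt{c/\varepsilon}\rfloor$, and run the method on the full instance of Theorem 3.2. It must report that no certificate exists. If it makes fewer than $M/(\nu+1)$ queries, some distinguished slab occurs in no returned basis. Deleting that slab changes none of the infima, and all returned minimizers and bases remain valid. The method can therefore make the same report on an instance that has a certificate, a contradiction. ∎

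### B.5 Proof of Lemma 3.5

Write $\lambda=\lambda_0+\theta$, $Y=X-X_0$ and $L=|X_*|_{\mathcal S}$. For matrices with $n$ columns, use the norm $\|M\|_*=\|MX_*^{1/2}\|_F$. Put
$$\bar\theta=\frac{\theta}{1-\lambda_0},\qquad\bar\Delta=\frac{\Delta}{1-\lambda_0}\in(0,1),\qquad P=\sqrt{1-\lambda_0}\,Z^{1/2}E,\qquad P_+=Z^{1/2}F.$$
Let $U$ be the $3n\times n$ matrix obtained by stacking $W_1^{1/2},W_2^{1/2},W_3^{1/2}$. Then (8) reads
$$Q=U^\top U+P^\top P-P_+^\top P_+.\tag{14}$$

*Step 1: complementarity gaps.* Let $\bar X=(\lambda/\lambda_0)X_0$, so $\bar X\preceq X_*$. Put
$$Y_1=Y,\qquad Y_2=Y_3=X-\bar X=Y-(\theta/\lambda_0)X_0,\qquad\gamma_i=\langle W_i,Y_i\rangle.$$
We claim that, for $i=1,2,3$ and every $n\times n$ matrix $M$,
$$\gamma_i\ge0,\qquad|\operatorname{Tr}(MY_iW_i^{1/2})|\le2\sqrt{\gamma_i}\,\|M\|_*.\tag{15}$$

For $i=1,2$, complementarity gives $Y_iW_i^{1/2}=N_iW_i^{1/2}$, where $N_1=X-G$ and $N_2=X-\lambda R^{-1}$. Since $0\preceq N_i\preceq X_*$ and $\gamma_i=\|N_i^{1/2}W_i^{1/2}\|_F^2$, the claim follows from Cauchy–Schwarz.

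For $i=3$ we may assume $\tau>0$. Complementarity then gives $\det X\ge\det\bar X$. Write $W_3=\tau'\bar X^{-1}$ and $\Theta=(\bar X^{-1/2}X\bar X^{-1/2})^{1/2}$. As $\det\Theta\ge1$, we have $\operatorname{Tr}\Theta\ge n$, and so
$$\gamma_3=\tau'\operatorname{Tr}(\Theta^2-I)\ge\tau'\|\Theta-I\|_F^2.$$
Moreover,
$$Y_3W_3^{1/2}=\sqrt{\tau'}\,\bar X^{1/2}(\Theta+I)(\Theta-I),\qquad\|M\bar X^{1/2}(\Theta+I)\|_F\le2\|M\|_*,$$
where the inequality uses $X\preceq X_*$ and $\bar X\preceq X_*$. Cauchy–Schwarz completes the proof of (15).

*Step 2: isolating the bilinear term.* Let $\Xi\succeq0$ and $\Xi_0\succeq0$ be the left sides of the last constraint of (6) at $(\lambda,X)$ and $(\lambda_0,X_0)$. Subtracting them and using $Z^{1/2}\Xi_0=0$ gives
$$PYP^\top-P_+YP_+^\top=Z^{1/2}\Xi Z^{1/2}+\bar\theta P(X-G)P^\top.\tag{16}$$
Put $\gamma_0=\langle Z,\Xi\rangle\ge0$ and $\gamma=\gamma_1+\gamma_2+\gamma_3$. By (9), (14) and (16),
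$$|X|_{\mathcal S}-V(\lambda_0)\ge\langle Q,Y\rangle=g\theta+\gamma_0+\gamma+\bar\theta\operatorname{Tr}(PYP^\top).\tag{17}$$
This settles the case $\theta=0$. From now on let $t=|\bar\theta|\in(0,1)$.

*Step 3: a discounted Gramian.* Since $Q\succeq0$, (14) and Lemma 1.1 give
$$P_+=C_1P+C_2U,\qquad C_1C_1^\top+C_2C_2^\top\preceq I,$$
where $C_1$ is square of order at most $n$. Let $H=\sum_{i\ge0}(1-t)^i(C_1^i)^\top C_1^i$. Then $H=I+(1-t)C_1^\top HC_1$ and $H\preceq I/t$. Also
$$\|H^{1/2}C_2\|_F^2\le\operatorname{Tr}H-\operatorname{Tr}(C_1^\top HC_1)\le n.\tag{18}$$
Set $\hat P=H^{1/2}P$, $\hat P_+=H^{1/2}P_+$ and $\hat P_0=H^{1/2}C_1P$. These satisfy
$$P^\top P=\hat P^\top\hat P-(1-t)\hat P_0^\top\hat P_0,\qquad\hat P_+-\hat P_0=H^{1/2}C_2U.\tag{19}$$

*Step 4: bounds independent of $t$.* The hypothesis on $X_*$ gives $P_+X_*P_+^\top\preceq(1-\bar\Delta)PX_*P^\top$. With $\eta=\|\hat P\|_*$, it follows that
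$$\|\hat P_+\|_*^2\le(1-\bar\Delta)\eta^2,\qquad\|U\|_*^2+\bar\Delta\|P\|_*^2\le\langle Q,X_*\rangle\le L.$$
By (18) and (19), $\|\hat P_0\|_*\le\sqrt{1-\bar\Delta}\,\eta+\sqrt n\|U\|_*$ and $\eta^2\le\|P\|_*^2+\|\hat P_0\|_*^2$. Therefore
$$\bar\Delta\eta^2\le\|P\|_*^2+n\|U\|_*^2+2\eta\sqrt{nL}\le nL/\bar\Delta+2\eta\sqrt{nL}.$$
With $\omega=\sqrt{nL}/\bar\Delta$, this says $\eta^2\le\omega^2+2\eta\omega$. Hence
$$\|\hat P_+\|_*\le\eta\le\tfrac52\omega,\qquad\|\hat P_0\|_*\le\tfrac72\omega.\tag{20}$$

*Step 5: absorbing the bilinear term.* By (19) and the symmetry of $Y$,
$$\operatorname{Tr}(PYP^\top)=\operatorname{Tr}(\hat PY\hat P^\top-\hat P_+Y\hat P_+^\top)+t\operatorname{Tr}(\hat P_0Y\hat P_0^\top)+\operatorname{Tr}(MYU^\top),$$
where $M=C_2^\top H^{1/2}(\hat P_++\hat P_0)$. By (18) and (20), $\|M\|_*\le6\sqrt n\,\omega$. Put $\kappa=|\theta|/\Delta$, so that $t\omega=\kappa\sqrt{nL}$ and $|\theta|/\lambda_0\le\kappa$. We bound the three terms in absolute value.

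- By (16) and $H\preceq I/t$, the first is at most $\gamma_0/t+t\eta^2$.
- Since $-X_*\preceq Y\preceq X_*$, the second is at most $t\|\hat P_0\|_*^2$.
- Split $M$ into three square blocks, and use $Y=Y_i+(\theta/\lambda_0)X_0$ for $i=2,3$. By (15) and Cauchy–Schwarz, the third is at most $\|M\|_*(2\sqrt\gamma+\kappa\sqrt L)$.

Multiply by $t$ and use $2t\|M\|_*\sqrt\gamma\le\gamma+t^2\|M\|_*^2$. This gives
$$t|\operatorname{Tr}(PYP^\top)|\le\gamma_0+\gamma+\kappa^2L\big(\tfrac{37}2n+36n^2+6n\big)\le\gamma_0+\gamma+61n^2\kappa^2L.$$
Substitution in (17) proves the lemma. ∎

### B.6 Proof of Theorem 3.6

*Correctness.* Any returned matrix is an $\varepsilon$-certificate by Lemma 2.3. We show that, until the algorithm returns, every admissible $\lambda$ stays in a listed interval. Suppose $\lambda\in[a,a+h]$ is admissible, and let $X$ be a minimizer at $\lambda$. Then $X/\lambda$ is feasible for $\ell(a)$, so Rule 1 does not apply. Rule 2 discards nothing.

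Whenever Rule 3 applies, $\ell(a')\ge\ell(a)-1>-\infty$ for $a'=a+(\Lambda+1)h$. In particular $a'<1$. Let $\Omega_*$ attain $\ell(a')$, and put $\Delta=\Lambda h$. Then $\Delta\le a\le\lambda_0$ and $\lambda_0+\Delta\le a'$. Since $E$ has full row rank, large multiples of $\Omega_*$ are strictly feasible in (6) at $\lambda_0$. Thus $X_0$ and the multipliers (8) exist.

If $\Omega$ is feasible for $\ell(a)$, so is $(n\Omega_*+\Omega)/(n+1)$. With $\tilde\Omega=\Omega_*^{-1/2}\Omega\Omega_*^{-1/2}$, comparing determinants gives
$$e\ge\Big(\frac n{n+1}\Big)^n\det(I+\tilde\Omega/n)\ge e^{-1}(1+\|\tilde\Omega\|/n).$$
Hence $\Omega\preceq7n\Omega_*$. This applies to both $X_0/V(\lambda_0)$ and $X/V(\lambda)$.

Suppose Rule 3 does not return. Then $V(\lambda)\le\lambda\le2\lambda_0\le2V(\lambda_0)$. So $X_*=14nV(\lambda_0)\Omega_*$ satisfies the hypotheses of Lemma 3.5, with $|\theta|/\Delta\le1/(2\Lambda)$. We obtain
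$$\lambda\ge V(\lambda)\ge\Big(1-\frac{214n^3}{\Lambda^2}\Big)V(\lambda_0)+g\theta>\Big(1-\frac\varepsilon2\Big)(1+\varepsilon)\lambda_0+g\theta\ge\lambda_0+g\theta.$$
Thus $(1-g)(\lambda-\lambda_0)>0$, and the retained half contains $\lambda$.

At the end, $h\le\varepsilon\underline\lambda/2$. An admissible $\lambda\in[a,a+h]$ is at least $\underline\lambda$, so $a\ge\underline\lambda/2$ and $h\le\varepsilon a$. Then $V(a)\le V(\lambda)\le\lambda\le(1+\varepsilon)a$, and the final test succeeds.

*Number of programs.* Fix a round. At most $\Lambda$ intervals have $a<\Lambda h$. Put $\bar\ell=\max\{\ell,\ell_0-1\}$. Every other interval treated by Rule 2 satisfies
$$\bar\ell(a)-\bar\ell(a+(\Lambda+1)h)\ge1.$$
These differences are nonnegative for all $a\in\{0,h,2h,\dots\}$, and their sum telescopes to at most $(\Lambda+1)(\Gamma+1)$. So the list grows by at most $(\Lambda+1)(\Gamma+2)$ in each round.

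There are $r=\lceil\log_2(2/(\varepsilon\underline\lambda))\rceil$ rounds, and each listed interval costs at most three programs per round. The total is $O(\Lambda(1+\Gamma)r^2)$. ∎

## Appendix C: Proofs of Section 4

### C.1 Proof of Corollary 4.1

Run Algorithm 1, choosing a basis for each program and computing the multipliers from that basis. It reports that no certificate exists. Keep the slabs in these bases, one slab attaining $\underline\lambda$, and $n$ slabs whose normals span $\mathbb R^n$. There are $O(n^2N_\varepsilon)$ of them.

For the safe set they define, all values and multipliers used in the run remain valid. The same run is therefore a run of Algorithm 1 on that instance, and its report is correct by Theorem 3.6. ∎

### C.2 Proof of Theorem 4.2

*The instance.* Fix integers $k\ge3$ and $b\ge1$, and put $\mu=2^b$ and $L=\max\{k,29\}$. Choose $\delta$ as in B.2 with $\delta^2\le\mu^{-L}/4$. Given a $k$-CNF formula on $N$ variables, group the variables into $\bar N=\lceil N/b\rceil$ digits $y_i\in\{0,\dots,\mu-1\}$. Define
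$$o_i=\delta(8\mu)^{-i},\qquad s(y)=\tfrac12+\sum_{i=1}^{\bar N}o_iy_i,\qquad\varepsilon=\min\Big\{\varepsilon_0,\frac{o_{\bar N}^2}{300k}\Big\}.$$
Since $\mu\sum_io_i\le\delta/7$, we have $s(y)\in\mathcal N_0$.

A *cylinder* is a set of assignments obtained by fixing at most $L$ digits. It is *bad* if it fixes all variables of some clause and falsifies that clause. Let $\mathcal V$ be the span of the indicators $1_C$ of cylinders. It contains every polynomial in $y$ of degree at most 29. The indicators of cylinders whose fixed values are all nonzero, including the constant $1$, form a basis of $\mathcal V$.

Let $\mathbb L_u$ be the linear functional on $\mathcal V$ with $\mathbb L_u1=1$ whose values on the other basis elements are the entries of $u\in\mathbb R^m$. Apply B.2, with the largest permitted $\rho$, to the following affine functions of $u$:
$$\begin{aligned}\mathcal F_1:\quad&\mathbb L_up_1(s),\qquad\mathbb L_u[p_1(s)-\tfrac141_C]\ \ (\text{all }C),\qquad\mathbb L_u[p_1(s)+\tfrac141_C]\ \ (\text{bad }C);\\ \mathcal F_2:\quad&\mathbb L_up_2(s).\end{aligned}$$
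For fixed $k$ and $b$, the instance is rational and computable in polynomial time. Also $|f(0)|\le1$ for every $f$, so the zero input keeps all trajectories from $\mathcal I$ safe.

*Satisfiable formulas.* Let $\mathbb L_u$ be evaluation at a satisfying $y$, and let $\sigma=s(y)$. Then $u\in\{0,1\}^m$, all bad indicators vanish, and $p_1(\sigma)\ge1/4$. Lemma B.1(2) gives a certificate.

*A variance bound.* Let $\mathbb E$ be a linear functional with $\mathbb E1=1$ that is nonnegative on nonnegative functions of at most two digits. It assigns a probability distribution to each pair of digits. Let $v_i$ be the variance of $y_i$. Using an independent copy of a pair and the integrality of the digits,
$$|\operatorname{Cov}(y_i,y_j)|\le\tfrac12\mathbb E\big[|y_i-y_i'|\,|y_j-y_j'|\big]\le\mu v_i.$$
Consequently, for every real $\sigma$,
$$\mathbb E(s-\sigma)^2\ge\sum_{i,j}o_io_j\operatorname{Cov}(y_i,y_j)\ge\sum_io_iv_i\Big(o_i-2\mu\sum_{j>i}o_j\Big)\ge\tfrac12\sum_io_i^2v_i.\tag{21}$$

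*Unsatisfiable formulas.* Suppose an $\varepsilon$-certificate exists, and take $\sigma\in\mathcal N$ and $u$ from Lemmas 2.3 and B.1(1). Put
$$\zeta=(1+3\varepsilon)p_1(\sigma)-\mathbb L_up_1(s)\ge0,\qquad\psi=(s-\sigma)^2r_\sigma(s).$$
The constraints give $\mathbb L_u1_C\ge-4\zeta$ for all cylinders and $\mathbb L_u1_C\le4\zeta$ for bad ones. By (11) and (12), $\mathbb L_u\psi\le3\varepsilon-\zeta$.

Let $\mathbb U$ be expectation under the uniform distribution, and put
$$\alpha=4\mu^L\zeta,\qquad\mathbb E=\frac{\mathbb L_u+\alpha\mathbb U}{1+\alpha}.$$
Since $\mathbb U1_C\ge\mu^{-L}$, the functional $\mathbb E$ is nonnegative on all nonnegative functions of at most $L$ digits. As $\psi\le2\delta^2/5$ pointwise, the choice of $\delta$ gives
$$(1+\alpha)\mathbb E\psi\le3\varepsilon-\zeta/2.\tag{22}$$

Next let $\pi=y_{i_1}\cdots y_{i_j}$ with $j\le27$, and let $\chi$ be $\pi$ or $\mu^j-\pi$. The functional $f\mapsto\mathbb E[\chi f]$ is nonnegative on nonnegative functions of two digits. On their span it is either zero or can be normalized, so (21) gives $\mathbb E[\chi(s-\sigma)^2]\ge0$. Expanding $(s-\frac12)^j$ into monomials and using $\mu\sum_io_i\le\delta$, we get
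$$0\le\mathbb E\big[(s-\tfrac12)^j(s-\sigma)^2\big]\le\delta^j\,\mathbb E(s-\sigma)^2.$$
With (12) and (21), this yields
$$\mathbb E\psi\ge\tfrac1{12}\mathbb E(s-\sigma)^2\ge\tfrac1{24}\sum_io_i^2v_i\ge0.\tag{23}$$
By (22), $\zeta\le6\varepsilon$ and $\mathbb E\psi\le3\varepsilon$. Every bad cylinder therefore has $\mathbb E1_C\le4\zeta+\alpha\le48\mu^L\varepsilon\le1/2$.

Let $y_i^*$ be a most likely value of $y_i$. Then
$$v_i\ge\tfrac12\Pr(y_i\ne y_i')\ge\tfrac12\Pr(y_i\ne y_i^*).$$
The assignment $y^*$ falsifies some clause. Fixing the at most $k$ digits of that clause to their values in $y^*$ gives a bad cylinder. By the union bound, one of these digits has $\Pr(y_i\ne y_i^*)\ge1/(2k)$, so $v_i\ge1/(4k)$. Now (23) gives $3\varepsilon\ge o_{\bar N}^2/(96k)$, contrary to the choice of $\varepsilon$. Hence no $\varepsilon$-certificate exists.

*Conclusion.* Taking $k=3$ and $b=1$ proves (1). For (2), note that $\varepsilon^{-1/2}=O(2^{(1+3/b)N})$, and choose $b\ge3/\gamma$. An algorithm as in (2) would decide $k$-SAT, for every $k$, in time
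$$2^{(1+\gamma)(1-2\gamma)N}\operatorname{poly}(N)\le2^{(1-\gamma)N}\operatorname{poly}(N).$$
This contradicts SETH. ∎
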